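# Characterizing the Sample-Efficiency of Local Reinforcement Learning using Volume Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study determines how much of the factor $\log S$ in the sample-complexity of reinforcement learning can be removed by locality. We consider discounted Markov Decision Processes (MDPs) with $S$ states, $A$ actions and horizon $H=1/(1-\gamma)$. Transitions move at most one unit in a metric, and every nonzero transition probability is at least $p$. For metrics of polynomial volume growth, the minimax number of non-adaptive samples needed for a policy that is $\epsilon$-optimal at all states, with confidence $1-\delta$, is
$$\Theta\!\left(\frac{SAH^3}{\epsilon^2}\left[\log\frac Ap+\frac{\log(S/\delta)}{\sqrt{pH}}\right]\right).$$
The second term is necessary even for adaptive learners on a line. So $\log S$ cannot be eliminated, but for fixed $p$ it stays out of the leading term until $S$ is exponential in $\sqrt H$. This saving has a geometric threshold. If balls of radius $\rho$ contain $\exp(O(\rho^\alpha))$ states, it persists for $\alpha<1/2$. For $1/2<\alpha\le1$, the bracket acquires a term of exact order $(\log S)^{1-1/(2\alpha)}$.

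## 1 Introduction

Many reinforcement learning (RL) problems are set in a physical space, where one action moves the agent only a short distance. Worst-case guarantees ignore this structure. With a generative model, the minimax sample-complexity of non-adaptive learning is $\Theta(SAH^3\epsilon^{-2}\log(SA/\delta))$ [2]. The cost per state therefore grows with the environment, even when the added states are far away.

Prashant and Easwaran [1] propose that locality removes this growth. They cover the environment by small sub-MDPs and state a bound of order $SA\log A$ for fixed $\epsilon,\delta,\gamma$. Our aim is to find how far such an improvement can go when the output must be accurate at all states simultaneously. We show that locality alone gives no improvement in the worst case. Locality without rare transitions, as in a gridworld with a fixed slip probability, saves a factor of up to $\sqrt H$.

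Two observations explain the saving. **(1)** Without rare transitions, one state has limited influence on any value. An error of worst-case size requires about $\sqrt{pH}$ states to be misestimated together. **(2)** These states cannot be scattered: at every scale $\rho\le H$, they effectively fit into $\sqrt{H/\rho}$ balls of radius $\rho$. A union bound then pays $\log S$ once, to locate the cluster, and pays only for local volume to describe the rest of it.

**Table 1.** Non-adaptive sample-complexity, in units of $SA/\epsilon^2$. All entries are tight up to constants. In the last three rows, $p$ is fixed.

| Class of MDPs | Sample-complexity |
|---|---|
| Unrestricted [2] | $H^3\log(SA/\delta)$ |
| Polynomial growth **(this work)** | $H^3\log(A/p)+H^{5/2}p^{-1/2}\log(S/\delta)$ |
| Growth exponent $\alpha<1/2$ **(this work)** | $H^3\log A+H^{5/2}\log(S/\delta)$ |
| Growth exponent $1/2<\alpha\le1$ **(this work)** | $H^3\big(\log A+(\log S)^{1-1/(2\alpha)}\big)+H^{5/2}\log(S/\delta)$ |
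| Bounded degree **(this work)** | $H^3\big(\log A+\sqrt{\log S}\big)+H^{5/2}\log(S/\delta)$ |

### 1.1 Our Contributions

1. **We prove an upper bound for every volume growth function** (Theorem 8). It holds for all deterministic policies and all reward functions at once.
2. **We prove matching lower bounds** (Theorem 14). They determine the coefficient of $\log(S/\delta)$ and locate the threshold at growth $\exp(\sqrt\rho)$.
3. **We identify when the $SA\log A$ rate is attainable.** On lattices with fixed $p$, a non-adaptive budget of $O(SAH^3\epsilon^{-2}\log A)$ suffices if and only if $\log(S/\delta)=O(\sqrt H\log A)$.

## 2 Related Works

Azar, Munos and Kappen [3] obtained the $H^3$ rate through the total variance argument, which we also use. Later work extended policy guarantees to all accuracies [4, 5]. Zurek and Chen [2] recently proved the sharp rate in the first row of Table 1, with a non-adaptive lower bound. They also report gaps in the earlier adaptive lower bound of [3]. Our upper bound improves on their rate by up to $\sqrt H$ on noisy lattices, and our lower bound on the $\log S$ term allows adaptivity.

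Other structural assumptions have been studied. Lattimore and Hutter [6] treat MDPs with two successors per action, and Wang, Blanchet and Glynn [7] improve the horizon dependence under mixing. We assume no mixing. Entrywise perturbation theory [8, 9] controls stationary distributions through relative errors and hitting probabilities. It is the closest precedent we know for Lemma 6, which bounds the joint influence of a separated set of states.

The counting in Lemma 7 is a form of chaining [10]. It follows the spirit of multiscale contour counting [11] and of bounds for greedy lattice animals [12]. Our lower bounds use the standard change of measure [13] and routing through trees, as in [14]. They also use the idea that recovering many noisy bits costs a logarithmic factor even adaptively [15].

The question and the locality assumption come from [1], but we use none of its results. The covering argument in [1] takes a union bound over states, whereas its formal definition can be read as a separate guarantee for each state. We study the simultaneous guarantee only.

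## 3 Problem Formalization and Preliminaries

### 3.1 Notation

An MDP has a state-space $\mathcal S$ of size $S$, actions $\{1,\dots,A\}$, an unknown kernel $P(y\mid s,a)$, known rewards $r(s,a)\in[0,1]$ and a discount factor $\gamma\in(0,1)$. Policies are stationary and may be randomized. We write $V^\pi$ and $V_*$ for the value of $\pi$ and the optimal value. The expected discounted number of visits to $s$ from $x$ is $G^\pi(x,s)$.

For $w:\mathcal S\to\mathbb R$, let $w(U)=\sum_{s\in U}w(s)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 3.2 Problem Formalization

A query at $(s,a)$ returns an independent sample from $P(\cdot\mid s,a)$. A *non-adaptive* learner fixes the number of queries at each pair in advance. An *adaptive* learner may choose each query using earlier answers, so it can also simulate trajectories.

**Definition 1 (PAC Sample-Complexity).** A learner is $(\epsilon,\delta)$-PAC on a class if, for every MDP in the class, its output $\hat\pi$ satisfies $\|V_*-V^{\hat\pi}\|_\infty\le\epsilon$ with probability at least $1-\delta$. The smallest query budgets of non-adaptive and adaptive PAC learners are $N_{\rm na}$ and $N_{\rm ad}$.

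**Problem 2.** Determine these budgets for MDPs with local transitions, including their dependence on $\log S$.

### 3.3 Setting Formalization

The state-space carries a known metric $\mathcal D$, which may be infinite between different components. A set is *$\rho$-separated* if its distinct points are at distance greater than $\rho$.

**Definition 3 (Volume Growth).** Let $v$ be nondecreasing. The metric has growth $v$ if every closed ball of radius $\rho\ge1$ contains at most $v(\rho)$ states.

**Definition 4 (Local MDP).** The class $\mathcal M(v,p)$ consists of the MDPs whose metric has growth $v$ and for which $P(y\mid s,a)>0$ implies both $\mathcal D(s,y)\le1$ and $P(y\mid s,a)\ge p$.

Our bounds use the quantities
$$\kappa=\sqrt{pH},\qquad b=\min\{S,v(1)\},\qquad \Gamma=\sum_{j\ge0}2^{-j/2}\log\big(e\min\{S,v(2^j/p)\}\big).$$
We assume $\kappa\ge1$ throughout. Note that $\Gamma\ge1+\log b$.

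## 4 Local Influence on Value Functions

In this section, $Q$ is a Markov kernel on $\mathcal S$ that moves at most one unit and whose nonzero entries are at least $p/2$. Fix $r:\mathcal S\to[0,1]$ and a starting state $x$. Put $G=(I-\gamma Q)^{-1}$ and $V=Gr$. Let $\sigma(s)^2$ be the variance of $V$ under $Q(s,\cdot)$.

**Definition 5 (Influence).** The influence of $s$ on $V(x)$ is
$$w(s)=\frac{\gamma\sqrt p}{8H}\,G(x,s)\,\sigma(s).$$
A function $w:\mathcal S\to[0,1]$ is *admissible* if $w(\mathcal S)\le\kappa$ and $w(U)\le\sqrt{H/\rho}$ for every $\rho\in(0,2H]$ and every $\rho$-separated set $U$.

The next lemma makes both observations of the introduction precise.

**Lemma 6 (Influence is Clustered).** *The influence is admissible.*

*Proof.* Run the chain $X_t$ from $x$, and kill it at an independent time $\tau$ with $\mathbb P(\tau>t)=\gamma^t$. From time $\tau$ on, it stays in a cemetery state where $V=r=0$. Then $G(x,s)$ is the expected number of visits to $s$, and
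$$M_t=V(X_t)+\sum_{i<t}r(X_i)$$
is an $L^2$-bounded martingale. Its final value lies in $[0,\tau]$, so $\operatorname{Var}(M_\tau)\le\mathbb E\tau^2\le2H^2$.

An increment from $s$ has conditional variance at least $\gamma\sigma(s)^2$. Orthogonality of increments gives $\sum_s\gamma G(x,s)\sigma(s)^2\le2H^2$. Since $\sum_sG(x,s)=H$, Cauchy–Schwarz gives $w(\mathcal S)\le\sqrt2\,\kappa/8\le\kappa$.

Let $\mu(s)$ be the expected absolute value of an increment from $s$, and put $c_s=V(s)-r(s)$. The lower bound on the nonzero entries of $Q$ yields
$$\sigma(s)^2\le\sum_yQ(s,y)(V(y)-c_s)^2\le\frac2p\Big(\sum_yQ(s,y)|V(y)-c_s|\Big)^2\le\frac{2\mu(s)^2}{p\gamma^2}.\tag{1}$$

Now let $U$ be $\rho$-separated, for any $\rho>0$. Let $t_1<t_2<\cdots$ be the times of the visits to $U$. The $i$th excursion runs from $t_i$ to $\min\{t_{i+1},\tau\}$. Let $\Delta_i$ be the change of $M$ over it, with $\Delta_i=0$ if there is no $i$th visit.

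By optional stopping, $\mathbb E\Delta_i=0$ and $\sum_i\mathbb E\Delta_i^2\le2H^2$. Given the history up to time $t_i+1$, the conditional mean of $\Delta_i$ is $M_{t_i+1}-M_{t_i}$. Jensen's inequality therefore gives
$$\sum_{s\in U}G(x,s)\mu(s)\le\sum_i\mathbb E|\Delta_i|=2\sum_i\mathbb E\max\{-\Delta_i,0\}.$$

If an excursion returns to its starting state, then $\Delta_i$ is a sum of rewards, so it contributes nothing to the right-hand side. Every other excursion either is the last one or takes more than $\rho$ steps. There are at most $1+\tau/\rho$ such excursions. By Cauchy–Schwarz,
$$\sum_{s\in U}G(x,s)\mu(s)\le2\sqrt{2H^2}\,\sqrt{1+H/\rho}.$$
With (1), this gives $w(U)\le\frac12\sqrt{1+H/\rho}$, which is at most $\sqrt{H/\rho}$ for $\rho\le2H$. Taking $U=\{s\}$ and $\rho\to\infty$ gives $w(s)\le1/2$. ∎

## 5 Sharper Upper Bound on Sample-Complexity

The learnt policy depends on the samples, and so does its influence. We therefore control the sampling noise against all admissible functions at once.

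**Lemma 7 (Multiscale Union Bound).** *Let $(Z_s)_{s\in\mathcal S}$ be independent and nonnegative, with $\mathbb Ee^{Z_s/6}\le B$. With probability at least $1-\delta/2$, every admissible $w$ satisfies*
$$\frac16\sum_sw(s)Z_s\le\kappa\log B+\sqrt2\,\kappa\Gamma+\log\frac{2e^2S}{\delta}.$$

*Proof.* Let $\rho_j=2^j/p$, and let $J\ge0$ be the first index with $\rho_J\ge H$. Then $\rho_J\le2H$. Put $v_j=\min\{S,v(\rho_j)\}$ for $j\le J$, and $v_{J+1}=S$.

Call a sequence $F_0\supseteq\dots\supseteq F_{J+1}$ of subsets of $\mathcal S$ a *skeleton* if, for each $j\le J$, every point of $F_j$ is within $\rho_j$ of a point of $F_{j+1}$. Given $F_{j+1}$, the set $F_j$ lies in a fixed set of at most $v_j|F_{j+1}|$ states. Hence
$$\sum_{F_j}v_j^{-|F_j|}\le(1+1/v_j)^{v_j|F_{j+1}|}\le e^{|F_{j+1}|}.$$
Summing over $F_0,F_1,\dots$ in turn, we obtain
$$\sum_{\text{skeletons}}\ \prod_{j=0}^{J+1}(ev_j)^{-|F_j|}\le(1+1/S)^S\le e.$$
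Multiply each term by $\prod_{s\in F_0}(e^{Z_s/6}/B)$, which has mean at most one. By Markov's inequality, with probability at least $1-\delta/2$ every skeleton satisfies
$$\frac16\sum_{s\in F_0}Z_s\le|F_0|\log B+\sum_{j=0}^{J+1}|F_j|\log(ev_j)+\log\frac{2e}\delta.\tag{2}$$

Let $w$ be admissible and put $U_0=\mathcal S$. Construct $U_{j+1}$ by scanning $U_j$ in decreasing order of $w$, keeping a point if it is more than $\rho_j$ from all points kept so far. Then $U_{j+1}$ is $\rho_j$-separated. Moreover, each point of $U_j$ is within $\rho_j$ of a point of $U_{j+1}$ of at least the same weight.

For every $u\in(0,1)$, the sets $F_j=\{s\in U_j:w(s)>u\}$ therefore form a skeleton. Integrating (2) over $u$ replaces its left-hand side by $\frac16\sum_sw(s)Z_s$, and each $|F_j|$ by $w(U_j)$. Admissibility gives $w(U_0)\le\kappa$, $w(U_j)\le\sqrt2\,\kappa2^{-j/2}$ for $j\le J$, and $w(U_{J+1})\le1$. Substituting these bounds proves the lemma. ∎

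Let $\hat P$ be the empirical kernel from $n$ queries at each pair, and let $\hat V^\pi$ be the value of $\pi$ under $\hat P$.

**Theorem 8 (Upper Bound).** *Consider an MDP in $\mathcal M(v,p)$. Let $0<\epsilon\le H$, $\delta\in(0,1)$ and*
$$n\ge\frac{CbH^3}{\epsilon^2}\left[\log A+\Gamma+\frac{\log(S/\delta)}{\kappa}\right].$$
*With probability at least $1-\delta$, we have $\|\hat V^\pi-V^\pi\|_\infty\le\epsilon/2$ for all deterministic policies $\pi$ and all reward functions with values in $[0,1]$. In particular, $\|\hat V_*-V_*\|_\infty\le\epsilon/2$, and every deterministic optimal policy for $\hat P$ is $\epsilon$-optimal for $P$.*

*Proof.* Consider a nonzero entry $P=P(y\mid s,a)$ and its estimate $\hat P$. Chernoff's bound states that
$$\mathbb P(|\hat P-P|\ge tP)\le2e^{-nPt^2/3}\qquad(0<t\le1).\tag{3}$$
There are at most $SAb$ nonzero entries. Since $\epsilon\le H$ and $H\ge H/\kappa\ge1/p$, the hypothesis implies $np\ge12\log(4SAb/\delta)$. So, with probability at least $1-\delta/2$, all entries satisfy $|\hat P-P|\le P/2$.

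Let $Z_s$ be the maximum of $nP\min\{1,(\hat P/P-1)^2\}$ over the nonzero entries at state $s$. By (3), each of these variables exceeds $z$ with probability at most $2e^{-z/3}$. Integrating the tail gives $\mathbb Ee^{Z_s/6}\le3Ab$. The $Z_s$ are independent, so Lemma 7 applies with $B=3Ab$. The rest of the argument is deterministic on the intersection of the two events.

Fix a deterministic policy $\pi$, a reward function and a state $x$. For $\eta\in[0,1]$, let $Q_\eta=(1-\eta)P^\pi+\eta\hat P^\pi$. This kernel has the same support as $P^\pi$, and $Q_\eta\ge P^\pi/2$. Define $G_\eta,V_\eta,\sigma_\eta,w_\eta$ as in Section 4. By Lemma 6, $w_\eta$ is admissible.

Differentiating the Bellman equation gives
$$\partial_\eta V_\eta=\gamma G_\eta(\hat P^\pi-P^\pi)V_\eta.$$
The rows of $\hat P^\pi-P^\pi$ sum to zero, so Cauchy–Schwarz gives
$$\big|(\hat P^\pi-P^\pi)V_\eta(s)\big|\le\sigma_\eta(s)\Big(\sum_{y:\,Q_\eta(s,y)>0}\frac{(\hat P^\pi-P^\pi)(s,y)^2}{Q_\eta(s,y)}\Big)^{1/2}\le\sigma_\eta(s)\sqrt{\frac{2bZ_s}{n}}.$$
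Using $w_\eta(\mathcal S)\le\kappa$ and then Lemma 7,
$$|\partial_\eta V_\eta(x)|\le8H\sqrt{\frac{2b}{pn}}\Big(\kappa\sum_sw_\eta(s)Z_s\Big)^{1/2}\le C\sqrt{\frac{bH^3}{n}\left[\log A+\Gamma+\frac{\log(S/\delta)}\kappa\right]}.$$
This is at most $\epsilon/2$ when the constant in the hypothesis is large enough. Integrating over $\eta$ completes the proof. ∎

**Remark 9 (Space-Complexity).** The learner stores at most $b$ counts per pair. For bounded $b$, it meets the $\tilde O(SA)$ memory requirement by which [1] defines model-free learning.

## 6 The Hard Environments

For the lower bounds, we assume
$$A\ge2,\qquad S\ge H,\qquad\frac{100}H\le p\le\frac18,\qquad0<\epsilon\le10^{-6}H,\qquad0<\delta\le\frac1{16}.\tag{4}$$
Put $q=4p$ and $R_0=\lfloor\kappa/10\rfloor\ge\kappa/20$.

### 6.1 The Coin Step

Each environment is a disjoint union of components, padded to size $S$ with absorbing states. A state $s$ in a component has a *position* $z(s)\in\{0,\dots,2R\}$ and reward $z(s)/(2R)$.

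Every action is either a deterministic move that preserves the position or a *coin step* with bias $\theta_{s,a}\in[0,1/2]$. A coin step changes the position by $\pm1$ with probabilities $q(1\pm\theta_{s,a})/2$, and otherwise stays at $s$. All nonzero probabilities are at least $p$. Only the biases are hidden from the learner.

Each component has a center $o$ at position $R$. Let $\theta^\pi(s)$ be the mean bias of $\pi$ at $s$, counting deterministic moves as zero. The position has drift $q\theta^\pi$, so summing the discounted rewards gives the *gain*
$$g(\pi):=V^\pi(o)-\frac H2=\frac{\gamma Hq}{2R}\sum_sG^\pi(o,s)\,\theta^\pi(s).\tag{5}$$

**Lemma 10 (Occupation Times).** *Let $q,\gamma\in(0,1]$. Consider coin steps on $\{0,\dots,2R\}$ with absorbing endpoints and biases $0\le\theta_x\le\bar\theta\le1/(4R)$. The expected absorption time is at most $2R^2/q$ from every state, and at least $2R^2/(3q)$ from $R$. For interior $y$, with $\phi(y)=1-|y-R|/R$,*
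$$\Big|\frac qRG(R,y)-\phi(y)\Big|\le\frac{2(1-\gamma)R^2}q+4R\bar\theta.$$

*Proof.* At an interior state $x$, the function $(x-R)^2$ has drift $q+2q\theta_x(x-R)\in[q/2,3q/2]$. Optional stopping gives both time bounds.

Let $Q$ be the kernel restricted to the interior, and let $Q_0$ be its unbiased version. Put
$$f(x)=\frac{\min\{x,y\}\,(2R-\max\{x,y\})}{qR}.$$
Then $(I-Q_0)f=\mathbf 1_y$ and $f(R)=R\phi(y)/q$. Also $0\le f\le R/q$ and $|f(x+1)-f(x)|\le2/q$. Hence $(I-\gamma Q)f$ differs from $\mathbf 1_y$ by at most $2\bar\theta+(1-\gamma)R/q$ in each entry. Apply $(I-\gamma Q)^{-1}$, whose row sums are at most $2R^2/q$, and evaluate at $R$. ∎

We use the following change of measure [13]. Run a learner on kernels $P$ and $P'$, and let $N_{s,a}$ count its queries at $(s,a)$. For any event $E$ determined by its observations and independent randomness,
$$\sum_{s,a}\mathbb E_P[N_{s,a}]\,\mathrm{KL}\big(P(\cdot\mid s,a)\,\|\,P'(\cdot\mid s,a)\big)\ge\mathrm{kl}\big(\mathbb P_P(E),\mathbb P_{P'}(E)\big),\tag{6}$$
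where $\mathrm{kl}$ is the binary relative entropy. By joint convexity, (6) remains true when the left-hand side and the two probabilities are averaged over a random choice of $(P,P',E)$.

We also use the standard bounds $\mathrm{kl}(x,y)\ge2(x-y)^2$ and $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$. Bounding KL by $\chi^2$, coin steps with biases $\theta$ and $\theta'$ have divergence at most $2q(\theta-\theta')^2$.

### 6.2 The Line Environment

Take $R=R_0$. Divide an interval of $S$ integers into $k=\lfloor S/(2R+1)\rfloor\ge S/(6R)$ *corridors* and some padding. A corridor is a copy of $\{0,\dots,2R\}$ with absorbing endpoints, in which every interior action is a coin step.

Put $\theta=200\epsilon/(\gamma HR)$, so that $1/(q\theta^2)\ge cH^3/\epsilon^2$. All biases will be at most $2\theta$. By (4), the error in Lemma 10 is then at most $1/100$, and (5) becomes
$$g(\pi)=\frac{100\epsilon}R\sum_y\psi^\pi(y)\frac{\theta^\pi(y)}\theta,\qquad|\psi^\pi(y)-\phi(y)|\le\frac1{100},\qquad\sum_y\phi(y)=R.\tag{7}$$

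**Lemma 11 (The Cost of Confidence).** *Suppose an adaptive learner with budget $N$ is PAC on the line environments, or estimates $V_*$ on them to sup-norm error $\epsilon$ with probability at least $1-\delta$. Then*
$$N\ge c\,\frac{SAH^3}{\epsilon^2}\cdot\frac{\log(S/\delta)}\kappa.$$

*Proof.* Give each corridor $i$ an independent label $\xi_i$, which is $0$ with probability $1/2$ and otherwise uniform on $\{2,\dots,A\}$. Throughout the corridor, action $1$ has bias $\theta$. If $\xi_i\ne0$, action $\xi_i$ has bias $2\theta$. All other biases are zero.

For a policy $\pi$, put $u=R^{-1}\sum_y\phi(y)\pi(1\mid y)$ in this corridor. Equation (7) gives two cases.

- If $\xi_i=0$, the optimal gain lies in $[98\epsilon,102\epsilon]$ and $g(\pi)\le(100u+2)\epsilon$. An $\epsilon$-optimal policy has $u\ge0.95$.
- If $\xi_i\ne0$, the optimal gain is at least $196\epsilon$ and $g(\pi)\le(204-100u)\epsilon$. An $\epsilon$-optimal policy has $u\le0.09$.

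Either kind of learner can therefore decide which labels are zero, with all $k$ decisions correct with probability at least $1-\delta$.

Choose a corridor $Y$ and an action $I\in\{2,\dots,A\}$ uniformly, and draw the other labels as above. Set $\xi_Y=0$ under $\mathbb P_0$ and $\xi_Y=I$ under $\mathbb P_1$. Each law conditions the prior on an event of probability $1/2$.

Let $E$ be the event that the decision at $Y$ is "zero" and all other decisions are correct. Then $\mathbb P_0(E)\ge1-2\delta$. Under $\mathbb P_1$, the event $E$ says that the only mistake is at $Y$. These events are disjoint for different corridors, so $\mathbb P_1(E)\le2\delta/k$.

Under $\mathbb P_0$, the expected number of queries of action $I$ in corridor $Y$ is at most $2N/(k(A-1))$. Thus (6) gives
$$\frac{16q\theta^2N}{k(A-1)}\ge\frac78\log\frac k{2\delta}-\log2\ge c\log\frac k\delta.$$
Finally, $k\ge S/\kappa\ge\sqrt S$. ∎

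**Lemma 12 (The Leading Term).** *On the line environments, an adaptive PAC learner needs $N\ge cSAH^3/\epsilon^2$. A non-adaptive PAC learner needs $N\ge cSAH^3\epsilon^{-2}\log A$.*

*Proof.* In each corridor, mark $R$ states with $\phi\ge1/2$. Give each marked state $y$ an independent label $\xi_y$, which is $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,A\}$. If $\xi_y\ne0$, action $\xi_y$ has bias $\theta$ at $y$. All other biases are zero.

Compare an $\epsilon$-optimal $\pi$ with a policy that plays all the biased actions. In (7), replacing $\psi^\pi$ by $\phi$ changes each of the two gains by at most $\epsilon$. Hence, in every corridor,
$$\sum_{y:\,\xi_y\ne0}\big(1-\pi(\xi_y\mid y)\big)\le0.06R.$$

Choose a marked state $Y$ and an action $I$ uniformly, and draw the other labels as above. Set $\xi_Y=0$ under $\mathbb P_0$ and $\xi_Y=I$ under $\mathbb P_1$. Let $E$ be the event that an action drawn from $\hat\pi(\cdot\mid Y)$ equals $I$. Then
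$$\mathbb P_0(E)=1/A,\qquad\mathbb P_1(E)\ge1-2(0.06+\delta)\ge3/4.$$

For an adaptive learner, $\mathbb E_0N_{Y,I}\le2N/(kRA)$, so (6) gives $4q\theta^2N/(kRA)\ge1/8$. For a non-adaptive learner, $\mathbb E_1N_{Y,I}\le N/(kRA)$. Applying (6) in the opposite direction gives
$$\frac{2q\theta^2N}{kRA}\ge\max\Big\{\frac18,\ \frac34\log A-\log2\Big\}\ge c\log A.$$
Both claims follow from $kR\ge S/6$. ∎

### 6.3 The Branching Environment

Fast volume growth lets the agent choose among many corridors in the time it takes to cross one. We now exploit this.

Let $T$ be a rooted tree of depth $\ell$ in which every vertex has at most two children. Let $T'$ be the set of vertices with at most one child, so that $|T'|\ge|T|/2$. Suppose that $T$ and an integer $m$ satisfy
$$1\le m\le R_0,\qquad q(\ell+1)\le m^2,\qquad\kappa|T|\le S.\tag{8}$$
Put $L=\lfloor R_0/m\rfloor$ and $R=Lm\in[R_0/2,R_0]$.

A component has *hubs* $0,\dots,2L$, with hub $i$ at position $im$. Hubs $0$ and $2L$ are absorbing, and hub $L$ is the center. Every hub $i$ with $0<i<2L$ belongs to a *cell*, which has the following states for each $t\in T$.

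- An **entry state** $(i,t,*)$ at position $im$. The entry state at the root is hub $i$. The actions lead deterministically to the entry states of the children of $t$ and, if $t\in T'$, to $(i,t,0)$. Two actions suffice, and the others are duplicates.
- **Corridor states** $(i,t,x)$ for $|x|<m$, at position $im+x$. Every action is a coin step in $x$.
- Two **exit states** $(i,t,\pm m)$ at positions $(i\pm1)m$. They lead deterministically to the corresponding exit state of the parent of $t$, or to hub $i\pm1$ if $t$ is the root.

A component has at most $8R|T|$ states. We use the distance in the undirected transition graph, which has degree at most four. An edge changes the position by at most one and moves $t$ by at most one step, where absorbing hubs are assigned the root. At most four states of a component share both a position and a vertex $t$. So, if $T$ has growth $v_T$, every ball of radius $\rho\ge1$ has size at most
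$$12\rho\,v_T(\rho).\tag{9}$$

**Lemma 13 (The Cost of Volume).** *On these environments, a non-adaptive PAC learner needs*
$$N\ge c\,\frac{SAH^3}{\epsilon^2}\cdot\frac{\log|T|-C}m.$$

*Proof.* Put $\theta=12\epsilon/(\gamma HR)$, so that again $1/(q\theta^2)\ge cH^3/\epsilon^2$. In each cell $i$, choose $(t_i,a_i)$ independently and uniformly from $T'\times\{1,\dots,A\}$. Action $a_i$ has bias $\theta$ throughout corridor $t_i$. All other biases are zero.

*The gain of an arbitrary policy.* Call the journey from one hub to the next a *passage*. A passage has at most $2(\ell+1)\le2m^2/q$ deterministic steps. By Lemma 10, it has at most $2m^2/q$ coin steps in expectation, whichever corridor is entered.

The expected change of position over a passage therefore lies in $[0,2m^2\theta]$. So the successive hubs form a nearest-neighbor walk with biases in $[0,2m\theta]$, and $2m\theta\le1/(4L)$ by (4). Apply Lemma 10 to this walk with $q=\gamma=1$. In expectation, there are at most $2L^2$ passages, of which at most $2L$ start at any given hub.

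Let $u_i$ be the probability that $\pi$ enters corridor $t_i$ on a passage from hub $i$. By (5),
$$g(\pi)\le\frac{\gamma Hq\theta}{2R}\sum_i2L\,u_i\,\frac{2m^2}q=\frac{24\epsilon}L\sum_iu_i.\tag{10}$$

*The optimal gain.* Consider the policy that always enters $t_i$ and plays $a_i$ there. Observed at coin steps, its position is the walk of Lemma 10 with bias $\theta$. It makes at least $2R^2/(3q)$ coin steps in expectation. From any state that it reaches, at most $2R^2/q$ remain in expectation.

Its expected total time to absorption is at most $2L^2\cdot4m^2/q\le H/50$. Viewing discounting as independent killing, it is killed before absorption with probability at most $1/50$. Its expected discounted number of coin steps is thus at least $(2/3-2/50)R^2/q\ge R^2/(3q)$. By (5), its gain is at least $2\epsilon$.

It follows from (10) that an $\epsilon$-optimal policy has $\sum_iu_i\ge L/24$ in every component. The average of $u_i$ over the cells is then at least $1/48$.

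*The information bound.* Use $\lfloor S/(8R|T|)\rfloor\ge1$ components. They contain $k\ge S/(16m|T|)$ cells in total. Choose a cell $Y$ uniformly. Let $\mathbb P_1$ be the law above, and obtain $\mathbb P_0$ by setting the biases in cell $Y$ to zero.

Let $E$ be the event that a corridor drawn by following $\hat\pi$ from the hub of $Y$ equals $t_Y$. Then $\mathbb P_1(E)\ge(1-\delta)/48\ge1/52$ and $\mathbb P_0(E)=1/|T'|$. A non-adaptive learner queries action $a_Y$ in corridor $t_Y$ of cell $Y$ at most $N/(k|T'|A)$ times on average. By (6),
$$\frac{64\,q\theta^2mN}{SA}\ge\frac{2q\theta^2N}{k|T'|A}\ge\frac1{52}\log\frac{|T|}2-\log2.$$
Rearranging proves the lemma. ∎

## 7 Matching Bounds on Sample-Complexity

It remains to evaluate $\Gamma$ and to choose a tree for each growth function.

**Theorem 14 (Main Result).** *Assume (4), and consider the class $\mathcal M(v,p)$.*

*(a) If $v(\rho)=K\rho^d$ with $d\ge2$ and $K\ge36$, then, with constants depending only on $K$ and $d$,*
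$$N_{\rm na}=\Theta\!\left(\frac{SAH^3}{\epsilon^2}\left[\log\frac Ap+\frac{\log(S/\delta)}{\sqrt{pH}}\right]\right).$$

*(b) If $v(\rho)=\exp(K\rho^\alpha)$ with $\alpha\in(0,1]\setminus\{1/2\}$ and $K\ge8/\alpha$, then, with constants depending only on $K$, $\alpha$ and $p$,*
$$N_{\rm na}=\Theta\!\left(\frac{SAH^3}{\epsilon^2}\left[\log A+(\log S)^{\max\{0,\,1-1/(2\alpha)\}}+\frac{\log(S/\delta)}{\sqrt H}\right]\right).$$

*(c) Fix $A$ and $p$. In case (a), and in case (b) with $\alpha<1/2$,*
$$N_{\rm ad}=\Theta\!\left(\frac S{\epsilon^2}\left[H^3+H^{5/2}\log\frac S\delta\right]\right).$$

*Proof. Upper bounds.* In case (a), $\Gamma=O(\log(1/p))$. In case (b),
$$\Gamma=O\Big(\sum_{j\ge0}2^{-j/2}\min\{\log S,\,2^{j\alpha}\}\Big).$$
For $\alpha<1/2$, the sum is bounded. For $\alpha>1/2$, its terms increase geometrically until $2^{j\alpha}$ reaches $\log S$, and decrease geometrically afterwards. The sum is then $O((\log S)^{1-1/(2\alpha)})$. Theorem 8 now gives all three upper bounds.

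*Lower bounds from the line.* The line has growth $3\rho$, so it belongs to every class in the statement. Lemmas 11 and 12 give the terms in $\log(S/\delta)$ and $\log A$. This proves (c), and (b) for $\alpha<1/2$. Since $\log A\ge\log2$, Lemma 12 also absorbs the constant $C$ in Lemma 13.

*The term $\log(1/p)$ in (a).* Let $T$ be a path with $\lfloor1/q\rfloor\ge1/(8p)$ vertices, rooted at one end, and let $m=1$. Condition (8) holds because $\kappa|T|\le\sqrt{H/p}\le H\le S$. By (9), the growth is at most $36\rho^2$. Lemma 13 gives the required term.

*The middle term in (b) for $\alpha>1/2$.* Put $h=\lfloor\frac14\log_2S\rfloor\ge2$ and $\lambda=\lceil h^{1/\alpha-1}\rceil\le h$. Let $T$ be the complete binary tree of height $h$, with every edge subdivided into $\lambda$ edges. Then
$$\ell=h\lambda\le2h^{1/\alpha},\qquad2^h\le|T|\le4^h\le\sqrt S.$$

A simple path of length at most $\rho$ in $T$ passes through at most $1+\min\{\rho/\lambda,2h\}$ branching vertices. Moreover,
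$$\min\{\rho/\lambda,2h\}\le(\rho/\lambda)^\alpha(2h)^{1-\alpha}\le2\rho^\alpha.$$
Such a path has at most three choices for its first step and two at each branching vertex. Summing over its length, $T$ has growth $7\rho\,4^{\rho^\alpha}$. By (9), the environment has growth $84\rho^24^{\rho^\alpha}\le\exp(8\rho^\alpha)$, so it lies in the class.

Take $m=\lceil\sqrt{\ell+1}\,\rceil\le3h^{1/(2\alpha)}$. If $m\le R_0$, then (8) holds, since $\kappa\le\sqrt S$. Lemma 13 then gives a term of order at least $h^{1-1/(2\alpha)}$. If $m>R_0$, then $\kappa<30h^{1/(2\alpha)}$, and the term $\log(S/\delta)/\kappa$ from Lemma 11 is already at least of this order. ∎

**Remark 15 (Consequences).**

1. For fixed $A\ge3$, $\gamma$, $\epsilon$ and $\delta$ as in (4), Lemma 11 requires $\Omega(S\log S)$ samples on environments that satisfy the locality assumption of [1]. The main bound of [1] therefore cannot hold as a simultaneous guarantee, for any algorithm.
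2. At $p=100/H$, Lemmas 11 and 12 give the unrestricted rate of [2] on a line. Locality alone thus yields no worst-case improvement.
3. Graphs of bounded degree have growth $e^{O(\rho)}$, and our environments have degree at most four. The case $\alpha=1$ gives the last row of Table 1.
4. Fix $A,p,\epsilon,\delta$ and let $\log S=\sqrt H$. The non-adaptive cost per state has order $H^3$ on lattices and $H^{13/4}$ on graphs of bounded degree, compared with $H^{7/2}$ for unrestricted MDPs.

## 8 Conclusion

We set out to measure how much of the factor $\log S$ locality can remove. The factor never disappears from a simultaneous guarantee, but under polynomial growth its coefficient falls from $H^3$ to exactly $H^{5/2}/\sqrt p$, up to constants. For non-adaptive learners and fixed $p$, this saving persists for growth exponents below $1/2$ and degrades at an exact rate above it.

Three questions remain open. At $\alpha=1/2$, Theorem 8 has an additional $\log\log S$ inside the bracket, which we have not matched. We do not know whether adaptivity removes the terms $\log A$ and $\Gamma$. Finally, Lemmas 12 and 13 concern policies, so for value estimation our bounds are known to be tight only when the $\log(S/\delta)$ term dominates.

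## References

[1] M. Prashant and A. Easwaran. Improving reinforcement learning sample-efficiency using local approximation. arXiv:2507.12383, 2025.

[2] M. Zurek and Y. Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

[3] M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

[4] A. Agarwal, S. Kakade and L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.

[5] G. Li, Y. Wei, Y. Chi and Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. arXiv:2005.12900, 2020.

[6] T. Lattimore and M. Hutter. PAC bounds for discounted MDPs. *ALT*, 2012.

[7] S. Wang, J. Blanchet and P. Glynn. Optimal sample complexity of stable discounted Markov decision processes. arXiv:2302.07477.

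[8] C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 1993.

[9] E. Thiede, B. Van Koten and J. Weare. Sharp entrywise perturbation bounds for Markov chains. arXiv:1410.1431, 2014.

[10] R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1967.

[11] J. Fröhlich and T. Spencer. The phase transition in the one-dimensional Ising model with $1/r^2$ interaction energy. *Communications in Mathematical Physics*, 1982.

[12] J. T. Cox, A. Gandolfi, P. S. Griffin and H. Kesten. Greedy lattice animals I: Upper bounds. *Annals of Applied Probability*, 1993.

[13] A. Garivier, P. Ménard and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019.

[14] O. D. Domingues, P. Ménard, E. Kaufmann and M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*, 2021.

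[15] U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 1994.
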